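# How Fast Can One Learn to Allocate Resources Among Unknown Sensors?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that divides a fixed resource among $d$ sensors and fits a predictor to their readings, without knowing how the noise of a sensor depends on its share. For the square loss, linear predictors in the unit ball, independent sensor noise, bounded fourth moments and $T\ge d\ge 3$ rounds, we determine the minimax regret up to logarithmic factors. If the noise variances are nonincreasing and convex in the resource, it is $d^{2/5}T^{3/5}$. If the inverse variances are also concave, it drops to $\sqrt{dT}$, and concavity of any fixed smaller power of them does not suffice for this. Both rates persist when the data and the sensors follow an arbitrary sequence fixed in advance.

We also treat arbitrary predictors and bounded losses, for a known data law and stationary Gaussian noise with convex nonincreasing variances bounded away from zero. There the worst-case rate is $\sqrt d\,T^{3/5}$ for $T\ge d^{5/4}$. The upper bounds are statistical and make no claim of polynomial running time.

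## 1 Introduction

The accuracy of a feature is often bought with power, integration time, bits or repeated measurements. Richman and Mannor [1] posed the problem of splitting such a budget among features while also choosing the predictor that will use them. If the curve that maps resource to noise variance is known for every sensor, this is an optimization problem. Otherwise the curves must be learned during operation, and a reading informs us only about the point of the curve that was paid for.

For unknown curves, [1] assumes diminishing returns, meaning that each variance is convex in the resource, and proposes a gradient method. Its $\sqrt T$ regret bound is measured against a smoothed loss and diverges as the smoothing vanishes. It also requires the loss to be jointly convex in the predictor and the allocation. That requirement is much stronger than diminishing returns, and it fails for two of the three noise models in [1].

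We ask what it really costs not to know the sensors. For linear prediction with the square loss, bounded nonincreasing variance curves $v$, and the moment assumptions of Section 2, the answer is as follows.

| Assumption on the curves | Minimax regret, up to logarithms |
|---|---|
| $1/v$ is concave (joint convexity) | $\sqrt{dT}$ |
| $v^{-1/a}$ is concave for a fixed $a>1$, or $v$ is merely convex | $d^{2/5}T^{3/5}$ |
| No further assumption | $T$ |

The middle rate comes from the coupling between the predictor and the allocation. With the predictor fixed, allocation is a convex problem. Refitting the predictor can cancel all of that curvature, and a small improvement in one sensor can then hide anywhere along its curve. Our lower bound produces this effect for a constant fraction of the sensors at once.

The matching upper bound rests on a geometric fact. However the sampling locations are chosen, a convex curve can be underestimated by more than $\varepsilon$ at only about $\varepsilon^{-5/2}$ of them. No smoothness is needed.

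**Related works.** The closest work besides [1] is by Merlis, Jang and Cesa-Bianchi [2]. There a single payment, which is added to the loss, controls the noise covariance, and the environment is stationary. They obtain regret $\sqrt T$ when this dependence is known and $T^{2/3}$ when it is not. They allow correlated noise and assume no convexity, so their model and ours are not nested.

Online allocation without a predictor has been studied for parametric returns [3], for concave returns with gradient feedback [4], and for Lipschitz returns, where discretization gives $T^{2/3}$ [5]. General bandit convex optimization requires joint convexity and gives higher powers of $d$, for example $d^{2.5}\sqrt T$ in [6]. The exponent $3/5$ is known for stationary one-dimensional bandits with bounded second derivatives [7, 8]. Our curves may have kinks and may change in every round.

We borrow several tools:

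- The confidence bands are multiscale bands in the style of Dümbgen [9], built from truncated means [10]. See also [11] on actively sampled convex regression.
- Counting the rounds in which a band is wide follows the eluder argument of [12].
- For changing environments we use the information analysis of Thompson sampling [13], minimax duality as in [14], and a variant of the coordinate entropy of [15]. One-dimensional convex losses are analysed this way in [14, 16].
- Exploration along a segment to the mean is due to [17].
- The testing step in the lower bounds is standard [18, 19], and we design curves by half-quadratic duality [20].

**Contributions.** Under the assumptions of Section 2:

- We give an explicit algorithm with regret $\tilde O(d^{2/5}T^{3/5})$ for stationary convex curves, and show that some learner attains this rate for changing curves.
- We prove a lower bound that matches in both $d$ and $T$, in classes of curves arbitrarily close to joint convexity.
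- We show that under joint convexity the rate is $\tilde\Theta(\sqrt{dT})$, which is already unavoidable with known curves.
- We extend the algorithm to non-linear predictors, for a known data law and stationary Gaussian noise with variance bounded below. Its rate is optimal in the worst case over bounded losses.

Section 2 sets up the problem. Section 3 treats stationary disturbances and Section 4 changing ones. Section 5 turns to non-linear predictors, and Section 6 concludes. The theorems are proved in the appendix.

## 2 Uncertainty allocation: Unknown disturbances

We normalize the budget to one, so allocations lie in $\Delta=\{r\in\mathbb R_+^d:\sum_i r_i\le1\}$. In round $t$ the learner chooses $r_t\in\Delta$ and $w_t$ with $\|w_t\|_2\le1$. An example $(x_t,y_t)$ is drawn, and the learner sees only $y_t$ and $\hat x_t=x_t+\delta_t$. We assume the following.

- Given the past and the learner's choice, the example has law $P_t$. The $d$ disturbances are independent of it and of each other.
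- The law of $\delta_{t,i}$ depends only on $t$, $i$ and $r_{t,i}$. It has mean zero, variance $v_{t,i}(r_{t,i})\le1$ and fourth moment at most $3$.
- We have $|y_t|\le1$, and $\mathbb E\langle\theta,x_t\rangle^4\le3$ for every unit vector $\theta$.

These laws form the *environment*, which is unknown and fixed before the first round. It is *stationary* if the laws do not depend on $t$. The expected square loss and the regret are

$$
\ell_t(w,r)=\mathbb E(\langle w,x_t\rangle-y_t)^2+\sum_i w_i^2v_{t,i}(r_i),\qquad
\mathbb E\sum_{t=1}^T\ell_t(w_t,r_t)-\inf_{\|w\|_2\le 1,\,r\in\Delta}\sum_{t=1}^T\ell_t(w,r).
$$

Throughout, $T\ge d\ge3$ and $L=\ln(dT)$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

Let $\mathcal V$ be the class of convex nonincreasing curves $v:[0,1]\to[0,1]$. For $a\ge1$, let $\mathcal V_a$ consist of the positive curves in $\mathcal V$ for which $v^{-1/a}$ is concave. These classes increase with $a$.

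For a positive curve, $w^2v(r)$ is jointly convex exactly when $1/v$ is concave. One direction holds because $w^2/z$ is convex and decreasing in $z>0$. The other holds because $\min_w(w^2v(r)-2w)=-1/v(r)$. Thus $\mathcal V_1$ expresses the joint convexity condition of [1].

### 2.1 Examples

These are the three noise models of [1], shifted where necessary to keep the variance bounded.

**Example 1: Averaging.** The curve $v(r)=1/(1+r)$ belongs to $\mathcal V_1$. It lies on the boundary of that class, since $1/v$ is affine.

**Example 2: Sampling rate.** The curve $v(r)=1/(1+r)^2$ belongs to $\mathcal V_2$ but not to $\mathcal V_1$.

**Example 3: Quantization.** The curve $v(r)=4^{-r}$ belongs to $\mathcal V$ but to no $\mathcal V_a$.

### 2.2 Two reductions

Write $z_t=(\hat x_t,y_t)$ and $\tilde w=(w,-1)$, and put

$$
\widehat M_t=z_tz_t^\top-\operatorname{diag}(\hat x_{t,1}^2,\dots,\hat x_{t,d}^2,0).
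$$

The mean $M_t$ of this matrix does not depend on the allocation. The mean of $\hat x_{t,i}^2$ at resource $\rho$ is $u_{t,i}(\rho)=\mathbb Ex_{t,i}^2+v_{t,i}(\rho)\in[0,3]$. Hence

$$
\ell_t(w,r)=\tilde w^\top M_t\tilde w+\sum_iw_i^2u_{t,i}(r_i).\tag{1}
$$

Our assumptions give $\mathbb E\langle\theta,z_t\rangle^4\le C$ for all unit vectors $\theta$.

Next we discretize. Let $N=dT^2$ and $\mathcal G=\{1/N,2/N,\dots,1\}$. Let $\mathcal K$ be the convex set of feasible pairs $(w,r)$ with all $r_i\ge1/(dT)$. Replacing $r$ by $(1-1/T)r+\mathbf 1/(dT)$ moves any feasible pair into $\mathcal K$. For curves in $\mathcal V$, this raises each variance by at most $1/T$.

For $\alpha\in\mathcal K$, obtain $[\alpha]\in\mathcal K$ by rounding every coordinate towards zero to a multiple of $1/N$. Curves in $\mathcal V$ have slope at least $-1/\rho$ at $\rho$. Rounding therefore changes each variance by at most $1/T$ and each loss by at most $C/T$.

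The set $\mathcal A$ of rounded pairs has $\ln|\mathcal A|\le CdL$. Measuring regret against $\mathcal A$ changes it by at most $C$.

## 3 Stationary disturbances

We keep, for each sensor, all convex curves that agree with its readings on every interval. Consider a sensor $i$, an interval $J$ with endpoints in $\mathcal G$, and an integer $n\le T$. Once $n$ rounds have had $r_{s,i}\in J$, let $S$ be the first $n$ such rounds. A function $g$ passes the test $(i,J,n)$ if

$$
\Big|\sum_{s\in S}\Big(\min\{\hat x_{s,i}^2,\sqrt{n/L}\}-g(r_{s,i})\Big)\Big|\le C_0\sqrt{nL},\tag{2}
$$

where $C_0$ is a sufficiently large absolute constant.

Let $\underline u_{t,i}(\rho)$ be the least value of $g(\rho)$ over convex $g:\mathcal G\to[0,3]$ that pass all tests of sensor $i$ available before round $t$. This is a linear program. If it is infeasible, use the value zero.

Let $\widehat Q_t(w)$ be the average over $s<t$ of $\tilde w^\top\widehat M_s\tilde w$, with each term clipped to magnitude $\sqrt{(t-1)/(dL)}$. Set $\widehat Q_1=0$.

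> **Algorithm 1: Optimistic allocation.** For $t=1,\dots,T$:
> 1. Compute the lower bands $\underline u_{t,i}$.
> 2. Play $(w_t,r_t)\in\mathcal A$ minimizing $\widehat Q_t(w)+\sum_iw_i^2\underline u_{t,i}(r_i)$.
> 3. Receive $\hat x_t$ and $y_t$.

**Theorem 1.** *In every stationary environment with curves in $\mathcal V$, Algorithm 1 has regret at most $Cd^{2/5}T^{3/5}L^{8/5}$.*

Step 2 is a nonconvex minimization, and we do not claim that it can be done efficiently.

### 3.1 Performance limits

**Theorem 2.** *For every $a>1$ there is $c_a>0$ such that every learner has regret at least $c_ad^{2/5}T^{3/5}$ in some stationary environment with labels $\pm1$, Gaussian noise and curves in $\mathcal V_a$. This holds even if the learner knows the data law and is shown $x_t$ after each round.*

The exponent of $T$ can be seen with two sensors. Let both measure $y/2$ with the curve of Example 1. The best loss depends only on $1/v_1+1/v_2$, so all splits of the budget are equally good. A curve in $\mathcal V_a$ can have a dent of width $h$ and depth of order $h^2$. Finding it among $1/h$ locations takes about $h^{-5}$ rounds.

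Copying this example does not give the dependence on $d$. A predictor could average many interchangeable sensors and remove their noise without spending anything. The proof adds sensors whose weights are pushed towards a Hadamard codeword, and each codeword commits the predictor to one of the candidate sensors.

**Remark 1.** Monotonicity without convexity allows linear regret. Let two Gaussian sensors measure $y/2$, with variances that drop from $1$ to $1/2$ at resources $\theta$ and $1-\theta$. Every allocation other than $(\theta,1-\theta)$ loses a constant. The laws of a run under different $\theta$ are mutually absolutely continuous. A given learner therefore hits the optimum with positive probability for at most countably many $\theta$.

## 4 Changing disturbances

Sensors age and data drift. The confidence bands of Section 3 then lose their meaning, but the rate survives.

**Theorem 3.** *There is a learner whose regret is at most $Cd^{2/5}T^{3/5}L^{8/5}$ in every environment, stationary or not, with curves in $\mathcal V$.*

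**Theorem 4.** *There is a learner whose regret is at most $CL\sqrt{dT}$ in every environment, stationary or not, with curves in $\mathcal V_1$. Every learner has regret at least $c\sqrt{dT}$ in some stationary environment with curves in $\mathcal V_1$, even if it knows the curves.*

Both learners are obtained from the minimax theorem. Together with Theorem 2, they locate the transition.

**Corollary 1.** *The minimax regret is $\tilde\Theta(\sqrt{dT})$ over $\mathcal V_1$. It is $\tilde\Theta(d^{2/5}T^{3/5})$ over $\mathcal V$, and over $\mathcal V_a$ for each fixed $a>1$. These rates are the same with and without stationarity.*

## 5 Non-linear predictors

We now allow any label space, any prediction space and any measurable loss with values in $[0,1]$. As in the main setting of [1], clean data are available, and we take the law of $(x,y)$ to be known. We assume $\mathbb Ex_i^4\le3$. The noise is stationary and Gaussian, with unknown curves in $\mathcal V$ that are bounded below by a known $v_0>0$.

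In each round the learner chooses an allocation and an arbitrary measurable predictor $h_t(\hat x)$. Regret is measured against the best allocation together with its Bayes predictor.

**Theorem 5.** *In this setting:*

*(a) A variant of Algorithm 1 has regret at most $Cv_0^{-1}\sqrt d\,T^{3/5}L^{8/5}$.*

*(b) If $T\ge d^{5/4}$, there are a data law and a loss for which every learner has worst-case regret at least $c\sqrt d\,T^{3/5}$, with $v_0=1/5$.*

*(c) For binary classification with the zero-one loss, there is a data law for which every learner has worst-case regret at least $cd^{2/5}T^{3/5}$, with $v_0$ an absolute constant.*

The Bayes risk is an unknown nonconvex function of $d$ resources, yet the exponent of $T$ does not depend on $d$.

## 6 Conclusion

Under diminishing returns, learning a linear predictor together with its allocation costs $\tilde\Theta(d^{2/5}T^{3/5})$. On the scale of classes $\mathcal V_a$, joint convexity is exactly the condition that restores $\sqrt T$ regret.

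Several questions remain. We do not know whether the rate of Theorem 4 can be attained in polynomial time. For the zero-one loss, Theorem 5 leaves the exponent of $d$ between $2/5$ and $1/2$. Correlated disturbances, and curves that are unbounded near zero, are outside our results.

## 7 Appendix

### Proof of Theorem 1

Fix $\varepsilon\in(0,3]$. An interval, possibly a single point, *separates* $f$ from $g$ if $f-g\ge\varepsilon/4$ at all its grid points, or $f-g\le-\varepsilon/4$ at all its grid points.

**Lemma 1.** *Let $f:[0,1]\to[0,3]$ be convex and nonincreasing, let $n\ge1$ be an integer, and let $\rho_1,\rho_2,\dots$ be any finite sequence in $\mathcal G$. Call an index $t$ exposed if some convex $g:\mathcal G\to\mathbb R$ satisfies both of the following:*

- *$g(\rho_t)<f(\rho_t)-\varepsilon$;*
- *every interval separating $f$ from $g$ contains fewer than $n$ of the terms $\rho_1,\dots,\rho_{t-1}$.*

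*Then at most $CnL^3/\sqrt\varepsilon$ indices are exposed.*

*Proof.* Cover $\mathcal G$ by $O(L)$ dyadic intervals $(b,2b]$. On such an interval the slopes of $f$ lie in $[-3/b,0]$. Let $k=\lceil\sqrt{24/\varepsilon}\rceil$. Cut the interval into $k$ equal parts, and cut again wherever the left derivative crosses a multiple of $3/(bk)$.

This gives $O(L/\sqrt\varepsilon)$ cells. In each, the length times the variation of the slope is at most $3/k^2\le\varepsilon/8$. So within a cell, $f$ lies at most $\varepsilon/8$ below any of its chords. Fix a cell and discard all terms outside it. We show that $O(nL^2)$ of the remaining indices are exposed.

Call a term $\rho$ *covered* if, for some $s\ge0$, each of $[\rho,\rho+s]$ and $[\rho+2s,\infty)$ contains at least $n$ earlier terms, or if the mirror condition holds.

A covered term is not exposed. To see this, let $g$ be convex and suppose that $e=f-g$ has $e(\rho)>\varepsilon$. If $s=0$, then $\{\rho\}$ separates. If $s>0$, either the part of the far interval inside the cell separates, or it contains a grid point $\rho''$ with $e(\rho'')>-\varepsilon/4$. In the latter case, each grid point $\rho'$ of the near interval equals $\lambda\rho+(1-\lambda)\rho''$ with $\lambda\ge1/2$. Then

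$$
e(\rho')\ge\lambda e(\rho)+(1-\lambda)e(\rho'')-\varepsilon/8\ge\varepsilon/4,
$$

so the near interval separates.

It remains to count the uncovered terms. Call a grid point $p$ a *pivot* once at least $n$ terms lie weakly on each side of it. Its *shells* are $\{p\}$ and the $O(L)$ one-sided sets $\{\rho:2^j/N\le\pm(\rho-p)<2^{j+1}/N\}$. Taking $s=|\rho-p|/2$ gives the following.

$(*)$ If $\rho$ lies in a shell of a pivot $p$, and $n$ earlier terms of that shell lie weakly between $p$ and $\rho$, then $\rho$ is covered.

Let $p$ be the $n$th smallest of the first $2n$ terms, which is a pivot from then on. Fix a shell $S$ of $p$, say weakly to its right. Let $p'$ be the $n$th smallest of the next $2n$ terms that fall in $S$. It is also a pivot. By $(*)$, all later terms of $S$ that are at least $p'$ are covered.

Now fix a shell $S'$ of $p'$ to its left. Once $S\cap S'$ has received $2n$ further terms, any new term in it has $n$ of them weakly on one side. If that side is the left, apply $(*)$ with $p$. If it is the right, apply $(*)$ with $p'$.

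Hence the cell has at most $2n+O(L)\big(2n+O(L)\cdot2n\big)=O(nL^2)$ uncovered terms. ∎

**Lemma 2.** *In a stationary environment with curves in $\mathcal V$, let allocations in $\mathcal G^d$ be chosen by any rule. Put $\gamma_{t,i}=(u_i-\underline u_{t,i})(r_{t,i})$. With probability at least $1-1/T$, we have $\underline u_{t,i}\le u_i$ for all $t$ and $i$, and*

$$
\#\{t:\gamma_{t,i}>\varepsilon\}\le CL^4\varepsilon^{-5/2}\quad\text{for all }i\text{ and all }\varepsilon>0.\tag{3}
$$

*Proof.* Freedman's inequality [21] concerns a martingale with increments bounded by $b$ and total conditional variance at most $V$. It says that a deviation of $x$ has probability at most $2\exp(-x^2/(2V+2bx/3))$.

Consider the test $(i,J,n)$ with $g=u_i$. Truncation changes the mean of each term by at most $C\sqrt{L/n}$. Membership of a round in $S$ is decided before its reading is drawn. Freedman's inequality therefore applies with $b=\sqrt{n/L}$ and $V=Cn$. There are $e^{O(L)}$ tests, so for large $C_0$ the true curves pass all of them with probability at least $1-1/T$. This gives $\underline u_{t,i}\le u_i$.

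On this event, every $g$ that passes a test satisfies $|\sum_{s\in S}(u_i-g)(r_{s,i})|\le2C_0\sqrt{nL}$. Take $\varepsilon\le3$ and $n=\lceil65C_0^2L/\varepsilon^2\rceil$. If $g$ passes all available tests, no interval separating $u_i$ from $g$ contains $n$ earlier allocations. Every round with $\gamma_{t,i}>\varepsilon$ is thus exposed, and Lemma 1 gives (3). For $\varepsilon>3$ there is nothing to prove. ∎

The variable $\tilde w^\top\widehat M_s\tilde w=\langle\tilde w,z_s\rangle^2-\sum_iw_i^2\hat x_{s,i}^2$ has bounded second moment. The same truncation argument, with $dL$ in place of $L$, gives

$$
|\widehat Q_t(w)-\tilde w^\top M\tilde w|\le C\sqrt{dL/t}
$$

for all $t$ and all pairs in $\mathcal A$, with probability at least $1-1/T$.

On both events, (1) and the choice of $(w_t,r_t)$ imply

$$
\ell(w_t,r_t)-\min_{\mathcal A}\ell\le C\sqrt{dL/t}+\max_i\gamma_{t,i}.
$$

The first terms sum to at most $C\sqrt{dTL}$, which is within the claimed bound because $d\le T$. By (3),

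$$
\sum_t\max_i\gamma_{t,i}\le\int_0^\infty\min\{T,CdL^4\varepsilon^{-5/2}\}\,d\varepsilon\le CT^{3/5}(dL^4)^{2/5}.
$$

The failure events contribute $O(1)$, since $\ell$ is bounded. ∎

### Proof of Theorem 2

In lower bounds we use any convenient budget $R$. Replacing $v(r)$ by $v(Rr)$ restores budget one and preserves our classes. Unused sensors receive the zero feature and constant variance one.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and has $\psi(1/2)=1$. Split a fixed compact interval into $k$ equal parts. A *bump of height $\beta$* is $\beta\psi$ rescaled to one of the parts. If $\beta=c/k^2$, the bump and its first two derivatives are $O(c)$, uniformly in $k$. For small $c$ it therefore preserves strict inequalities between a smooth curve and its first two derivatives.

**Lemma 3.** *Consider stationary environments $0,1,\dots,K$ with the same data law and Gaussian noise of variance at least $v_0$. Suppose environment $j\ge1$ differs from environment $0$ in one curve, on one interval, by at most $\beta$. Say that a round probes $j$ if the resource of that sensor lies in that interval. Suppose that each allocation probes at most $m$ environments, that $K\ge4m$, and that $\beta^2mT\le Kv_0^2/4$.*

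*Then, on average over $j\ge1$, the expected number of rounds that do not probe $j$ in environment $j$ is at least $T/2$. This holds even if $x_t$ and $\delta_t$ are revealed after each round.*

*Proof.* For variances $v,v'$, the two Kullback–Leibler divergences between $\mathcal N(0,v)$ and $\mathcal N(0,v')$ sum to $(v-v')^2/(2vv')$. Let $T_j$ count the rounds that probe $j$. The chain rule and Pinsker's inequality give

$$
\mathbb E_jT_j\le\mathbb E_0T_j+\frac{T\beta}{2v_0}\sqrt{\mathbb E_0T_j}.
$$

Since $\sum_jT_j\le mT$, the average of the right side is at most $T/4+T/4$. ∎

We build an environment in which, for each of $\Omega(d)$ sensors, a whole interval of resources is exactly optimal. Put $b=7/16$, $\tau=1/16$ and $R=b/8$. Let $\eta>0$ be small, depending only on $a$. Let $H(s)=s^2$ for $|s|\le\tau$, and $H(s)=2\tau|s|-\tau^2$ otherwise.

*The data.* Let $n$ be the largest power of two with $2n-1\le d$, so that $n-1\ge d/8$. Let $\mathbf h_0=\mathbf 1/\sqrt n,\mathbf h_1,\dots,\mathbf h_{n-1}$ be the orthonormal Hadamard basis, whose entries are $\pm1/\sqrt n$. Let $y$ be a uniform sign, and let $\xi_1,\dots,\xi_{n-1}$ be independent standard Gaussians.

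There are $n$ *code sensors*, with feature vector $\frac y4\mathbf h_0-\sqrt{2\eta}\sum_j\xi_j\mathbf h_j$. There are $n-1$ *test sensors*, with features $\sqrt{2\eta}\,\xi_j$. The moment assumption holds for small $\eta$.

Write $p$ and $q$ for the weights of the two groups. Put $\omega_i=\sqrt n\,p_i$, $s_0=\langle\mathbf h_0,p\rangle-\frac12$, and $s_j=\langle\mathbf h_j,p\rangle$ for $j\ge1$. Then

$$
\mathbb E(\langle w,x\rangle-y)^2=\frac{49}{64}-bs_0+\frac{s_0^2}{16}+2\eta\sum_{j\ge1}(q_j-s_j)^2.\tag{4}
$$

*The test curves.* Let $v(r)=2\eta/(1+2r/(\eta\tau^2))$, which lies in $\mathcal V_1$. For real $q,s$ and $r\ge0$,

$$
2\eta(q-s)^2+q^2v(r)+r\ge\eta H(s).\tag{5}
$$

Indeed, with $\zeta=1+r/(\eta\tau^2)$, the minimum of the left side over $q$ is $\eta(s^2/\zeta+\tau^2(\zeta-1))$. Its minimum over $\zeta\ge1$ is $\eta H(s)$. Equality holds in (5) at $s=q=r=0$. For $s\ge\tau$ it holds at $q=s-\tau/2$ and $r=\eta\tau(s-\tau)$.

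*The code curves.* Define

$$
F(\omega)=b(\omega-\tfrac18)-\eta H(\omega-\tfrac12),\qquad G(\omega)=F(\omega)-\tfrac12\omega F'(\omega).
$$

The function $F$ is concave, with $F'=b+O(\eta)$. On $\omega>0$ the function $G$ is continuous, strictly increasing and unbounded. It vanishes at some $\omega_0=\frac14+O(\eta)$.

Define $V$ on $[0,\infty)$ by $V(G(\omega))=F'(\omega)/(2\omega)$ for $\omega\ge\omega_0$. Differentiation gives $V'(G(\omega))=-1/\omega^2$. So $V$ is convex and decreasing, with $V(0)=\frac78+O(\eta)\le1$.

The derivative of $V^{-1/a}$ at $G(\omega)$ is a constant multiple of $\omega^{-(1-1/a)}F'(\omega)^{-(1+1/a)}$. This is nonincreasing if $\omega|F''|\le\frac{a-1}{a+1}F'$ almost everywhere. That holds for small $\eta$, because $\omega|F''|\le2\eta$.

Give each code sensor the curve $V(\min\{nr,G(1)\})$. It lies in $\mathcal V_a$ and is at least $V(nr)$. All our curves are bounded below by a positive constant that depends only on $a$.

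For $\omega\ge\omega_0$, $\rho=G(\omega)$ and any real $\omega'$,

$$
\omega'^2V(\rho)+\rho=F(\omega)+F'(\omega)\frac{\omega'^2-\omega^2}{2\omega}\ge F(\omega)+F'(\omega)(\omega'-\omega)\ge F(\omega'),\tag{6}
$$

with equality at $\omega'=\omega$. So the noise term of code sensor $i$ plus its resource is at least $F(\omega_i)/n$.

*The optimum.* Combine (4), (5) and (6), and use $s_0^2/16\ge\eta H(s_0)$. For every $w\in\mathbb R^d$ and every feasible $r$,

$$
\ell(w,r)+R\ge\frac{49}{64}+\frac{3b}8+\eta\Big[\sum_{j\ge0}H(s_j)-\frac1n\sum_iH(\omega_i-\tfrac12)\Big].
$$

Write $H(s)=\phi(s^2)$, where $\phi$ is concave and $\phi(0)=0$. Subadditivity, Parseval's identity and Jensen's inequality give

$$
\sum_{j\ge0}\phi(s_j^2)\ge\phi\Big(\sum_{j\ge0}s_j^2\Big)=\phi\Big(\frac1n\sum_i(\omega_i-\tfrac12)^2\Big)\ge\frac1n\sum_i\phi\big((\omega_i-\tfrac12)^2\big).
$$

The bracket is thus nonnegative, and $\ell(w,r)\ge7/8$.

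Now fix $j\ge1$ and $s\in[2\tau,3\tau]$. Take $p=\frac12\mathbf h_0+s\mathbf h_j$, so that $\omega_i=\frac12\pm s\in[\omega_0,1]$, with each sign occurring $n/2$ times. Give code sensor $i$ the resource $G(\omega_i)/n$. Give test sensor $j$ the weight $s-\tau/2$ and the resource $\eta\tau(s-\tau)$. Give the other test sensors zero weight and resource.

The weight vector has norm below one. Direct calculation gives

$$
\tfrac12\big(G(\tfrac12+s)+G(\tfrac12-s)\big)=R-\eta\tau(s-\tau),
$$

so the budget is spent exactly. Every inequality above is now an equality. Hence each test sensor, at each resource in $U=[\eta\tau^2,2\eta\tau^2]$, has weight at least $\tau$ in some pair of loss $7/8$.

*The perturbations.* Let $m=R/(\eta\tau^2)$, and split $U$ into $k=\lceil4m(T/d)^{1/5}\rceil$ parts. Subtract a bump of height $\beta=c'/k^2$ from one test curve on one part, where $c'>0$ is small and depends only on $a$. This gives $K=(n-1)k$ environments.

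The test curve satisfies $v'<0$ and $vv''=2v'^2>(1+1/a)v'^2$. The inequality $vv''\ge(1+1/a)v'^2$ characterizes concavity of $v^{-1/a}$, so the perturbed curves stay in $\mathcal V_a$. An allocation probes at most $m$ environments, and the other conditions of Lemma 3 hold for small $c'$.

In a perturbed environment the optimum is at most $7/8-\tau^2\beta$. A round that does not probe it has loss at least $7/8$. Some environment therefore has regret at least $\tau^2\beta T/2\ge c_ad^{2/5}T^{3/5}$. ∎

### Proof of Theorem 3

*Reduction to a prior.* Restrict the learner to actions in $\mathcal A$, and let it quantize its observations. It replaces $z_t$ by zero if $\|z_t\|_2>1/\theta$, and otherwise by a nearest point of $\theta\mathbb Z^{d+1}$. There are then finitely many deterministic learners. By the minimax theorem for bounded games with one finite side, it suffices to bound the Bayesian regret for each finitely supported prior on environments.

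For small $\theta$, quantization preserves the fourth moment bounds up to a constant. It changes all second moments by amounts that tend to zero with $\theta$, uniformly over environments and allocations. Observations enter the analysis only through Lemma 4. We fix $\theta$ so that these errors add at most one to each bound in that lemma, and omit them from the notation.

Let $\alpha^*=(w^*,r^*)\in\mathcal A$ be a best pair for the random environment, and put $A_i=(w_i^*,r_i^*)$. Let $\mathbb E_t$ denote conditioning on the history before round $t$. A bar denotes a posterior mean, as in $\bar w_t=\mathbb E_tw^*$ and $\bar\ell_t=\mathbb E_t\ell_t$. Let $\pi_{t,i}$ be the conditional law of $r_{t,i}$. For each possible value $A$ of $A_i$, define

$$
e_{t,i,A}=\bar u_{t,i}-\mathbb E_t[u_{t,i}\mid A_i=A],\qquad J_{t,i}(A)=\sum_\rho\pi_{t,i}(\rho)\,e_{t,i,A}(\rho)^2.
$$

Finally, given the environment, draw a hidden index $I$ that equals $i$ with probability $(w_i^*)^2$, and $0$ with the remaining probability. All quantities with index $0$ are taken to be zero.

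**Lemma 4.** *For every such learner,*

$$
\mathbb E\sum_{t,i}\big((w_i^*)^2+\bar w_{t,i}^2\big)J_{t,i}(A_i)\le CL.\tag{7}
$$

*Moreover, for each $\lambda\in[0,1]$ and $w_t^\lambda=(1-\lambda)\bar w_t+\lambda w^*$,*

$$
\mathbb E\sum_t(\tilde w_t^\lambda)^\top(\bar M_t-M_t)\tilde w_t^\lambda\le C\sqrt{dTL}.\tag{8}
$$

*Proof.* Suppose $X$ has bounded second moment under laws $P$ and $Q$. By Cauchy–Schwarz,

$$
(\mathbb E_PX-\mathbb E_QX)^2\le2(\mathbb E_PX^2+\mathbb E_QX^2)\int(\sqrt{dP}-\sqrt{dQ})^2\le C\,\mathrm{KL}(P\|Q).
$$

Let $Z=(I,A_I)$, which takes $e^{O(L)}$ values. Conditioning on $Z=(i,A)$ gives the environment the same law as conditioning on $A_i=A$, because $(w_i^*)^2$ is a function of $A_i$. Given the history, the action is independent of the environment and of $Z$.

Apply the displayed inequality to $X=\hat x_{t,i}^2$, given the history and the action, with and without conditioning on $Z=(i,A)$. It bounds $\mathbb E_t\sum_i(w_i^*)^2J_{t,i}(A_i)$ by $C$ times the information that round $t$ carries about $Z$. By the chain rule, these informations sum in expectation to at most the entropy of $Z$. This proves the first half of (7).

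Fix $i$ and put $j_t=\mathbb E_tJ_{t,i}(A_i)$. The same argument with $A_i$ in place of $Z$ gives $\mathbb E_s\sum_{t\ge s}j_t\le CL$ for every $s$. Let $W_t=\max_{s\le t}\bar w_{s,i}^2$ and $W_0=0$. Then

$$
\mathbb E\sum_t\bar w_{t,i}^2j_t\le\mathbb E\sum_s(W_s-W_{s-1})\sum_{t\ge s}j_t\le CL\,\mathbb EW_T\le4CL\,\mathbb E(w_i^*)^2,
$$

by Doob's inequality. Summing over $i$ completes (7).

In (8) we may replace $M_t$ by $\widehat M_t$, whose mean given the environment and the history is $M_t$. The matrices $D_t=\bar M_t-\widehat M_t$ are martingale differences. Put $b_t=(\bar w_t,-1)$ and expand the quadratic form into three terms.

The term $b_t^\top D_tb_t$ has mean zero. Each coordinate of $D_tb_t$ has bounded second moment, so the cross term contributes at most $C\,\mathbb E\|\sum_tD_tb_t\|_2\le C\sqrt{dT}$.

For the last term put $X_t^w=\langle\tilde w,z_t\rangle^2$. For each fixed $w$,

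$$
\sum_t\tilde w^\top D_t\tilde w=\sum_t(\mathbb E_tX_t^w-X_t^w)+\sum_iw_i^2\sum_t(\hat x_{t,i}^2-\mathbb E_t\hat x_{t,i}^2).
$$

Uniformly in $w$, the second part is at most the Euclidean norm of a $d$-dimensional martingale, whose expectation is at most $C\sqrt{dT}$.

Since $X_t^w\ge0$ has bounded second moment, $\mathbb E_te^{\zeta(\mathbb E_tX_t^w-X_t^w)}\le e^{C\zeta^2}$ for all $\zeta\ge0$. So the expected maximum of the first part over $\mathcal A$ is at most $C\sqrt{T\ln|\mathcal A|}$. This proves (8). ∎

Let the learner play an independent draw from the posterior of $\alpha^*$. Its conditional regret in round $t$ is $\mathbb E_t(\bar\ell_t-\ell_t)(\alpha^*)$. Split this according to (1). The matrix parts are bounded by (8) with $\lambda=1$. The remaining part is $\mathbb E_t\Gamma_t$, where $\Gamma_t=e_{t,I,A_I}(r_I^*)$. Put $\mathcal J_t=\mathbb E_tJ_{t,I}(A_I)$.

Fix $\varepsilon\in(0,3]$ and $\kappa>0$. Let $B_i$ be the set of $\rho$ for which some value $A=(\cdot,\rho)$ satisfies

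$$
e_{t,i,A}(\rho)>\varepsilon\quad\text{and}\quad J_{t,i}(A)<\kappa\varepsilon^2/16.
$$

List each grid point $\rho$ exactly $\lfloor n\pi_{t,i}(\rho)/\kappa\rfloor$ times, and apply Lemma 1 with $f=\bar u_{t,i}$. An interval containing $n$ terms has mass at least $\kappa$. If it separated $f$ from the convex function $\mathbb E_t[u_{t,i}\mid A_i=A]$, then $J_{t,i}(A)\ge\kappa\varepsilon^2/16$. So every listed point of $B_i$ is exposed. Letting $n\to\infty$ gives $\pi_{t,i}(B_i)\le C\kappa L^3/\sqrt\varepsilon$.

For this learner, $\pi_{t,i}$ is the posterior law of $r_i^*$. A union bound and Markov's inequality give

$$
\mathbb P_t(\Gamma_t>\varepsilon)\le\frac{Cd\kappa L^3}{\sqrt\varepsilon}+\frac{16\mathcal J_t}{\kappa\varepsilon^2}.
$$

Optimizing over $\kappa$ bounds this by $C\sqrt{dL^3\mathcal J_t}\,\varepsilon^{-5/4}$. Since $\Gamma_t\le3$, integrating the smaller of this bound and one yields $\mathbb E_t\Gamma_t\le C(dL^3\mathcal J_t)^{2/5}$.

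By (7), $\mathbb E\sum_t\mathcal J_t\le CL$. Jensen's inequality now gives $\mathbb E\sum_t\Gamma_t\le CT^{3/5}(dL^4)^{2/5}$. ∎

### Proof of Theorem 4

*Upper bound.* Use the reduction and notation of the preceding proof. Let $\lambda$ be uniform on $[0,1]$ and independent of everything else. Put $\bar\alpha_t=\mathbb E_t\alpha^*$ and $\alpha_t^\lambda=(1-\lambda)\bar\alpha_t+\lambda\alpha^*\in\mathcal K$. The learner plays an independent posterior draw of $[\alpha_t^\lambda]$. Its conditional expected loss is at most $\mathbb E_t\bar\ell_t(\alpha_t^\lambda)+C/T$.

Each $\ell_t$ is now jointly convex, and $\mathbb E_t\alpha_t^\lambda=\bar\alpha_t$. Therefore

$$
2\,\mathbb E_t\ell_t(\alpha_t^\lambda)\le\bar\ell_t(\bar\alpha_t)+\mathbb E_t\ell_t(\alpha^*)\le\mathbb E_t\bar\ell_t(\alpha_t^\lambda)+\mathbb E_t\ell_t(\alpha^*).
$$

So the conditional regret is at most $2\,\mathbb E_t(\bar\ell_t-\ell_t)(\alpha_t^\lambda)+C/T$. The matrix parts are again bounded by (8).

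Sensor $i$ contributes $\mathbb E_t[(w_{t,i}^\lambda)^2e_{t,i,A_i}(r_{t,i}^\lambda)]$. Rounding the resources changes the sum over $i$ by at most $C/T$. Let $K(\rho\mid A)$ be the probability that $r_{t,i}^\lambda$ rounds to $\rho$ when $A_i=A$. Then $\pi_{t,i}(\rho)=\mathbb E_tK(\rho\mid A_i)$.

Suppose $\rho$ is $j\ge2$ grid steps from the rounding of $\bar r_{t,i}$. A segment from $\bar r_{t,i}$ that contains a point rounding to $\rho$ has length at least $(j-1)/N$. So $K(\rho\mid A)\le1/(j-1)$ for every $A$. Summing over the support of $\pi_{t,i}$,

$$
\sum_\rho\frac{\mathbb E_t[K(\rho\mid A_i)^2]}{\pi_{t,i}(\rho)}\le\sum_\rho\max_AK(\rho\mid A)\le CL.
$$

Also $(w_{t,i}^\lambda)^4\le(w_i^*)^2+\bar w_{t,i}^2$. By Cauchy–Schwarz, the rounded contribution of sensor $i$ is at most

$$
\Big(CL\;\mathbb E_t\big[((w_i^*)^2+\bar w_{t,i}^2)J_{t,i}(A_i)\big]\Big)^{1/2}.
$$

Summing over the $dT$ pairs $(i,t)$, another application of Cauchy–Schwarz and (7) give $CL\sqrt{dT}$.

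*Lower bound.* We use a standard calculation. Let $y$ be a uniform sign, let $\hat x=y\mu+\mathcal N(0,\Sigma)$, and put $S=\mu^\top\Sigma^{-1}\mu$. Then

$$
\min_{w\in\mathbb R^d}\mathbb E(\langle w,\hat x\rangle-y)^2=\frac1{1+S},\qquad\text{attained at } w=\frac{\Sigma^{-1}\mu}{1+S}.\tag{9}
$$

Take $n=\lfloor d/2\rfloor$ pairs of Gaussian sensors, budget $n$, and the known curve $v(r)=1/(1+\min\{r,1\})$. In each pair, declare one sensor good and the other bad, uniformly and independently. Let $x=y\mu$, with $\mu_i=\sqrt{(1+\varepsilon)/(8n)}$ for good sensors and $\mu_i=\sqrt{(1-\varepsilon)/(8n)}$ for bad ones. Then $S\le1/2$, and the minimizer in (9) has norm at most one.

Put $s_i=\min\{r_i,1\}$. Funding exactly the good sensors gives the largest value $S^*$, and

$$
S^*-S(r)\ge\frac{\varepsilon}{8n}\sum_{\text{pairs}}(1-s_{\rm good}+s_{\rm bad}).
$$

Swapping the roles in one pair changes two means by $O(\varepsilon/\sqrt n)$. The divergence between the two runs is then at most $CT\varepsilon^2/n$. For $\varepsilon=c\sqrt{n/T}$, their total variation distance is at most $1/2$. Hence $\mathbb E(s_{\rm good}-s_{\rm bad})\le1/2$ for each pair in each round. By (9), the average regret is at least $c\varepsilon T\ge c\sqrt{dT}$. ∎

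### Proof of Theorem 5

*(a)* Let $\mathcal R(h,\sigma)$ be the risk of $h$ when the noise variances form the vector $\sigma\in[v_0,\infty)^d$. The Gaussian divergence bound in the proof of Lemma 3 and Pinsker's inequality give

$$
|\mathcal R(h,\sigma)-\mathcal R(h,\sigma')|\le\|\sigma-\sigma'\|_2/(2v_0).\tag{10}
$$

The Bayes risk $\inf_h\mathcal R(h,\sigma)$ is nondecreasing in each coordinate. Indeed, a predictor can add noise to its input, and some fixed value of that noise does at least as well as the average. Restricting to the grid allocations of Section 2.2 therefore costs at most $\sqrt d/v_0$ in total.

Put $\underline v_{t,i}=\max\{v_0,\underline u_{t,i}-\mathbb Ex_i^2\}$. In round $t$, choose a predictor and a grid allocation that minimize $\mathcal R(h,(\underline v_{t,i}(r_i))_i)$ to within $1/T$.

On the event of Lemma 2, monotonicity shows that this infimum is at most the best true risk on the grid. By (10), the round's regret against the grid is at most $\|\gamma_t\|_2/(2v_0)+1/T$. For each $i$, (3) gives

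$$
\sum_t\gamma_{t,i}^2\le\int_0^\infty2\varepsilon\min\{T,CL^4\varepsilon^{-5/2}\}\,d\varepsilon\le CT^{1/5}L^{16/5}.
$$

By Cauchy–Schwarz, $\sum_t\|\gamma_t\|_2\le C\sqrt d\,T^{3/5}L^{8/5}$.

*(b)* Let $y=x\sim\mathcal N(0,I_d)$. A prediction is an ellipsoid of a prescribed volume, and the loss is one if it misses $y$ and zero otherwise. The posterior of $x$ is Gaussian with variances $v_i/(1+v_i)$, and the best ellipsoid is a level set of its density.

Take budget $n=\lfloor d/2\rfloor$ and the curves $v(r)=1/(2e^{\min\{r,1\}}-1)\in[1/5,1]$. Put

$$
\Lambda(r)=\sum_i\ln\big(1+1/v_i(r_i)\big),\qquad\Lambda_0=d\ln2+n.
$$

For these curves $\Lambda\le\Lambda_0$. Choose the prescribed volume so that, for any curves, the Bayes risk is

$$
B(\Lambda)=\mathbb P\big(\chi_d^2>d\,e^{(\Lambda-\Lambda_0)/d}\big).
$$

The function $B$ is decreasing. The density of $\chi_d^2$ is at least $c/\sqrt d$ on $[d,d+2\sqrt d]$, so $-B'\ge c/\sqrt d$ on $[\Lambda_0,\Lambda_0+\sqrt d]$.

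Split $[0,1]$ into $k=\lceil4T^{1/5}\rceil$ parts. For each $i\le n$ independently, add a bump of height $\beta=c/k^2$ to $\ln(1+1/v_i)$ on a uniformly random part. The curves remain convex and nonincreasing, because $v'<0<v''$ on $[0,1]$. Since $T\ge d^{5/4}$, we have $n\beta\le\sqrt d$.

Giving sensor $i\le n$ the resource $r_i$ at the centre of its bump, and sensor $n+i$ the resource $1-r_i$, achieves $\Lambda=\Lambda_0+n\beta$. An allocation that misses $j$ bumps has $\Lambda\le\Lambda_0+(n-j)\beta$. Its excess risk is therefore at least $cj\beta/\sqrt d$.

Apply Lemma 3 to each sensor with the other bumps fixed. Here $K=k$, $m=1$, and the variance changes by at most $2\beta$. Each bump is missed in at least $T/2$ rounds on average. The average regret is at least $cn\beta T/\sqrt d\ge c\sqrt d\,T^{3/5}$.

*(c)* Use the environments of Theorem 2 with $a=2$. They have the Gaussian form in (9), and their Bayes error is $\Phi(-\sqrt S)$, where $\Phi$ is the standard normal distribution function.

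The bound $\ell\ge7/8$ was proved for all $w\in\mathbb R^d$. By (9), an allocation that does not probe the bump has $S\le1/7$, while some allocation has $S\ge1/7+\tau^2\beta$. Each round that does not probe the bump therefore has excess error at least $c\beta$, whatever classifier is used. Lemma 3 gives regret at least $cd^{2/5}T^{3/5}$. ∎
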